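# A sharp storage–variance law for a dam fed by a mixed moving average process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the variance of a regulated discharge can decrease with the capacity $V$ of a dam. The inflow is a stationary superposition of continuous-state branching processes with immigration. Its jumps have moments of all orders, and its recession rates have a density asymptotic to $\kappa r^{\alpha-1}$ at zero, with $\kappa>0$. As $V\to\infty$, the least long-run variance over all causal controllers is asymptotic to a constant times $V^{1-\alpha}$ if $1<\alpha<3$, and to a constant times $V^{-2}$ if $\alpha\ge3$. We identify every constant. The lower bound allows the controller to observe the whole infinite-dimensional state. It is asymptotically attained by a controller that reads only the cumulative inflow, once every $V^{1-\eta}$ time units for small $\eta>0$ and with errors up to $\sqrt V$, apart from a safety override that acts with superpolynomially small probability. For $\alpha<3$, a Gaussian inflow with the same covariance permits a strictly faster decay and, without self-excitation, perfect forecasts do not improve the constant. Under full observation, the law also describes the excess cost when the control rate is penalized.

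## 1. Introduction

### 1.1 Background

Dams turn an irregular streamflow into a steadier release, and the capacity needed for this depends on the memory of the river. This dependence has been studied since Hurst [1] and motivated the use of fractional Gaussian noise in hydrology [2]. Measured discharge, however, is driven by floods and is far from Gaussian. Jump-driven mixed moving average processes reproduce both floods and slowly decaying autocorrelations. Examples are superpositions of Ornstein–Uhlenbeck (supOU) processes [3] and their self-exciting generalization, superpositions of continuous-state branching processes with immigration (supCBI processes) [4].

Yoshioka et al. [5] minimized the variance of a supCBI discharge under a constraint on the control rate. Because the measure-valued state is hidden, they worked with a parametric linear feedback of the discharge. A fully observed linear–quadratic problem was treated in [6]. Neither model limits the volume of water held back. The conclusion of [5] proposes adding a storage confined to a compact interval. The resulting problem is infinite-dimensional, partially observed and state-constrained.

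The closest results concern simpler inputs or softer constraints. If the centered cumulative inflow is a Wiener process with variance rate $\sigma^2$, the least release variance is $\pi^2\sigma^4/V^2$. This follows from the logarithmic transformation of a principal eigenfunction [7, 8]. The noncausal optimizer is a taut string [8]. Kabluchko and Lifshits [9, 10] treated general second-order inputs, with a quadratic penalty in place of the hard constraint. For queues with heavy-tailed input and a fixed service rate, overflow is typically caused by one large arrival [11, 12]. To our knowledge, no sharp result was available for an optimally controlled dam with supOU or supCBI inflow.

### 1.2 Objective and contribution

We solve the storage problem in the large-capacity limit, for jumps with all moments finite and a power-type density of recession rates. There are three main findings.

First, the decay exponent changes at $\alpha=3$, and not at the long-memory boundary $\alpha=2$. Below $3$, the variance is caused by rare, slowly receding floods. Above $3$, it is caused by accumulated small fluctuations. At $\alpha=3$ the two mechanisms interact, and the constant is a ground-state energy.

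Second, the observability restriction emphasized in [5] costs nothing to leading order. Sparse and inaccurate volume readings perform as well as knowledge of every hidden component.

Third, for $\alpha<3$ the autocorrelation does not determine even the exponent. This range contains all the fitted values tabulated in [5].

The logarithmic transformation, the taut string and the single-large-arrival principle are taken from the works above. Two further arguments make them applicable here. A conditional projection onto the first Poisson chaos extracts, from any controller, a feasible policy for a single flood. Conversely, every single-flood policy is approximated by a Lipschitz function of the recent volume record, so floods never need to be detected or separated.

**Section 2** defines the model. **Section 3** states the main result. **Section 4** gives consequences and restores the control-rate cost. **Section 5** concludes, and **Appendix A** contains all proofs.

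## 2. Mathematical model

### 2.1 Discharge

Let $A>0$ and $B\ge0$. Let $\nu\ne0$ be a measure on $(0,\infty)$ with $M_k=\int z^k\nu(dz)<\infty$ for all $k\ge1$, and suppose that $D=1-BM_1>0$. Infinite activity is allowed. Let $P_z$ be the law of the branching process

$$dZ_t=-Z_t\,dt+\int_0^{BZ_{t-}}\!\!\int_0^\infty z'\,\mathcal N(du,dz',dt),\qquad Z_0=z,$$

where $\mathcal N$ is Poisson with intensity $du\,\nu(dz')\,dt$. Set $\mu=A\int P_z\,\nu(dz)$ and $\zeta=\int_0^\infty Z_t\,dt$.

A *pulse* $\omega=(s,r,Z)$ has birth time $s\in\mathbb R$ and recession rate $r>0$. It contributes the discharge $Y_t^\omega=Z_{r(t-s)}1_{\{t\ge s\}}$. Let $p$ be a probability density, and let $N$ be a Poisson process of pulses with intensity $\lambda(d\omega)=ds\,p(r)dr\,\mu(dZ)$. The inflow is

$$Y_t=\sum_{\omega\in N}Y^\omega_t. \tag{1}$$

This is the cluster form of the supCBI process. If $p(r)dr$ is replaced by a discrete measure, the branching property shows that (1) is the sum of the components of the Markovian lift [5, Eq. (7)]. The case $B=0$ is the supOU process. A constant baseflow can be released directly and is omitted.

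We assume throughout that, for some $\alpha\in(1,3]$,

$$\lim_{r\downarrow0}r^{1-\alpha}p(r)=\kappa\in[0,\infty). \tag{H}$$

A density with exponent larger than $3$ satisfies (H) with $\alpha=3$ and $\kappa=0$. The mean and covariance are

$$m=\frac{AM_1}{D}\int\frac{p(r)}r\,dr,\qquad \operatorname{Cov}(Y_0,Y_t)=\frac{AM_2}{2D^2}\int e^{-Dr|t|}\,\frac{p(r)}r\,dr. \tag{2}$$

For $\alpha=3$, the long-run variance is finite:

$$\sigma^2=\mu(\zeta^2)\int r^{-2}p(r)\,dr=AM_2D^{-3}\int r^{-2}p(r)\,dr.$$

### 2.2 Controller design

Let $\mathcal F_t$ be generated by the birth times, rates and paths up to time $t$ of all pulses born by time $t$. A *full-information controller* consists of an initial storage $S_0$ and a predictable release $Q\ge0$ such that

$$S_t=S_0+\int_0^t(Y_{t'}-Q_{t'})\,dt'\in[0,V]\qquad\text{for all }t\ge0. \tag{3}$$

A *gauge controller* with period $h$ receives only the readings

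$$\int_0^{kh}Y_t\,dt+e_k,\qquad |e_k|\le\sqrt V,\qquad k=1,2,\dots,$$

where the errors $e_k$ are arbitrary $\mathcal F_{kh}$-measurable variables. From past readings it computes a planned release $P_t\ge0$. The storage is the projection onto $[0,V]$ of the balance

$$S^0_t=S_0+\int_0^t(Y-P)\,dt'.$$

Thus $Q=P$ while $S^0\in[0,V]$, and otherwise the dam passes the inflow. We call the latter the *override*. Every gauge controller defines a full-information controller.

### 2.3 Optimization problem

We study

$$J(V)=\inf_Q\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(Q_t-m)^2dt, \tag{4}$$

where the infimum is over full-information controllers. The target must be $m$ on average, because the storage is bounded.

## 3. Solution to the optimization problem

### 3.1 Cost of a single pulse

A pulse that can fill the dam has $r$ of order $1/V$. We therefore use the variables $y=rV$ and $\theta=(t-s)/V$, and write

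$$z_\theta=Z_{y\theta},\qquad \mu_\alpha(dy,dZ)=y^{\alpha-1}dy\,\mu(dZ).$$

For $a\ge0$ and $b>0$, a *policy for* $(a,b)$ is a measurable function $q_\theta$ of $\theta$, $y$ and the path of $z$ before $\theta$ such that, $\mu_\alpha$-almost everywhere,

$$-a\le X_\theta:=\int_0^\theta(z-q)\,d\theta'\le b\qquad\text{for all }\theta.$$

Here $a$ is the stored water and $b$ is the free space. Let $F(a,b)$ be the infimum of the cost $\iint q_\theta^2\,d\theta\,d\mu_\alpha$ over these policies.

***Proposition 1:*** *The function $F$ is finite, convex, nonincreasing in each variable and homogeneous of degree $1-\alpha$. It is unchanged if only policies $q\ge0$ are allowed. Moreover,*

$$F(a,b)\ge F(0,a+b),\qquad F(a,b)\ge D^{-\alpha}c_\alpha b^{1-\alpha}, \tag{5}$$

*where*

$$c_\alpha=\frac{2AM_{\alpha+1}}{\alpha-1}\int_0^\infty te^{-2t}\bigl(1-(1+t)e^{-t}\bigr)^{\alpha-1}dt.$$

*If $B=0$, then $F(a,b)=c_\alpha b^{1-\alpha}$.*

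For example, $c_2=7AM_3/54$ and $c_3=97AM_4/3456$.

### 3.2 The storage–variance law

For $\alpha=3$, define

$$\Lambda=\inf\left\{\int_0^1\bigl[\sigma^4\psi'(x)^2+\kappa F(x,1-x)\psi(x)^2\bigr]dx:\ \psi\in C_c^\infty(0,1),\ \int_0^1\psi^2=1\right\}. \tag{6}$$

***Theorem 1:*** *Under the assumptions of Section 2.1,*

$$\lim_{V\to\infty}V^{\alpha-1}J(V)=\mathcal C:=\begin{cases}\kappa F(0,1),&1<\alpha<3,\\ \Lambda,&\alpha=3.\end{cases} \tag{7}$$

*There is also $\eta_0>0$, depending only on $\alpha$, with the following property. For $0<\eta<\eta_0$, $\mathcal C'>\mathcal C$ and all large $V$, some gauge controller with period $V^{1-\eta}$ has cost at most $\mathcal C'V^{1-\alpha}$ for every admissible error sequence. At each time, its override is active with probability $O(V^{-k})$ for every $k$.*

Three cases have closed forms.

- If $p(r)=o(r^2)$, then $J(V)\sim\pi^2\sigma^4V^{-2}$.
- If $B=0$, $\alpha<3$ and $\kappa>0$, then $J(V)\sim\kappa c_\alpha V^{1-\alpha}$.
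- If $B=0$ and $\alpha=3$, then $J(V)\sim\sigma^4j^2V^{-2}$. Here $j$ is the first positive zero of the Bessel function $\mathsf J_\varsigma$ of order $\varsigma=\sqrt{1/4+\kappa c_3/\sigma^4}$.

In the last case, the potential in (6) is $\kappa c_3(1-x)^{-2}$ and the ground state is $\sqrt{1-x}\,\mathsf J_\varsigma(j(1-x))$.

***Remark 1:*** The planned release is the mean inflow plus a rule curve and a flood term. For $\alpha<3$, the rule curve keeps the dam nearly empty between floods. For $\alpha=3$, it approximates $-\sigma^2\psi'/(V\psi)$ at the relative storage level, where $\psi$ is the ground state. The flood term is a function of the volume record over a window of length proportional to $V$.

## 4. Applications

### 4.1 Value of forecasts

***Proposition 2:*** *If $B=0$ and $\alpha<3$, the limit (7) is unchanged when $S_0$ and $Q$ may depend on the entire future of $N$.*

In this case a controller with sparse, noisy readings matches a perfect forecast to leading order.

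### 4.2 Comparison with a Gaussian model

Put $\alpha_*=\min\{1,\alpha-1\}$.

***Proposition 3:*** *Replace $Y$ by the stationary Gaussian process with mean and covariance (2), and drop the constraint $Q\ge0$. The least causal variance is then at most $V^{-2\alpha_*/(2-\alpha_*)+o(1)}$.*

For every $\alpha\in(1,3)$, we have $2\alpha_*/(2-\alpha_*)>\alpha-1$. When $\kappa>0$, the Gaussian model therefore underestimates the capacity needed for a small target variance by an unbounded factor.

The Gamma densities and tempered stable jumps fitted to the Hii River in [5] satisfy our assumptions. At Point 180 of that study, the exponents are as follows.

| Period | $\alpha$ | Decay exponent of $J(V)$ | Gaussian exponent, at least |
|---|---|---|---|
| 1 | 2.189 | 1.189 | 2 |
| 2 | 1.874 | 0.874 | 1.55 |

### 4.3 Extended model

We now restore the control-rate cost of [5] as a penalty. Write $Q=Y+C$, where $C$ is adapted and absolutely continuous, with $C_0\in L^2$. We keep (3) and, as in [5], impose no sign constraint. For $\gamma>0$, let $J_\gamma(V)$ be the least long-run average of $\mathbb E[(Q-m)^2+\gamma^2\dot C^2]$ under full information. Set

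$$k(r)=\frac1{1+\gamma Dr},\qquad J_\gamma^\infty=\frac{AM_2}{2D^2}\int\bigl(1-k(r)^2\bigr)\frac{p(r)}r\,dr.$$

***Proposition 4:*** *The quantity $V^{\alpha-1}(J_\gamma(V)-J_\gamma^\infty)$ converges to the constant in (7), with $\sigma^2$ replaced by*

$$\sigma_\gamma^2=AM_2D^{-3}\int k(r)^2r^{-2}p(r)\,dr.$$

For $\alpha<3$, the leading cost of finite capacity is therefore independent of the rate penalty.

## 5. Conclusion

We obtained the leading asymptotics of the optimal release variance of a large dam with supCBI inflow, and showed that coarse volume readings suffice to attain it. For $\alpha<3$, the decisive quantities are the frequency and shape of rare, slowly receding floods.

The results have limitations. The model parameters are assumed known. The flood term comes from a density argument, and we obtain no convergence rate in (7), so its accuracy at a given capacity remains to be assessed. For $B>0$, the function $F$ is characterized variationally. Seasonality, jumps with infinite moments and the value of forecasts for $B>0$ are left open.

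## Appendix A

### A.1 Preliminaries

We write $\langle X\rangle=T^{-1}\int_0^T\mathbb EX_t\,dt$ and omit terms that vanish as $T\to\infty$ at fixed $V$. The notation $O(V^{-\infty})$ means $O(V^{-k})$ for every $k$. Implied constants do not depend on $V$, on time or on the reading errors.

We use three facts about Poisson processes [13]. The $k$th cumulant of $\sum_\omega\Phi(\omega)$ is $\int\Phi^kd\lambda$. Mecke's formula states that

$$\mathbb E\sum_{\omega\in N}\Phi(\omega,N)=\int\mathbb E\Phi(\omega,N+\omega)\,\lambda(d\omega),$$

where $N+\omega$ is $N$ with one pulse added. Finally, the first term of the Fock space isometry gives, for $\Phi(N)\in L^2$,

$$\operatorname{Var}\Phi(N)\ge\int\bigl(\mathbb E[\Phi(N+\omega)-\Phi(N)]\bigr)^2\lambda(d\omega). \tag{A.1}$$

**Moments.** Itô's formula gives

$$\frac d{dt}\mu(Z_t^k)=-kD\,\mu(Z_t^k)+B\sum_{j=2}^k\binom kjM_j\,\mu(Z_t^{k-j+1}),\qquad \mu(Z_0^k)=AM_k.$$

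By induction, $\mu(Z_t^k)=O(e^{-Dt})$. Hence $Y_t$ has all moments. By Minkowski's inequality, $\zeta$ and $\int Z_t^2dt$ have all moments under $\mu$. Integration in $y$ now gives, for $b>0$,

$$\iint1_{\{\zeta>by\}}z_\theta^2\,d\theta\,d\mu_\alpha<\infty,\qquad\iint_{\theta>n}z_\theta^2\,d\theta\,d\mu_\alpha=O(n^{1-\alpha}). \tag{A.2}$$

**Fast and slow pulses.** Choose $\beta\in((\alpha-1)/2,\alpha_*)$ if $\alpha<3$, and $\beta=7/8$ if $\alpha=3$. Let $\eta_0=(\alpha_*-\beta)/6$, fix $\eta\in(0,\eta_0)$, and set

$$h=V^{1-\eta},\qquad \varepsilon=V^{-\eta/2},\qquad d=V^{-\beta},\qquad\tau=2V/d.$$

Call a pulse *fast* if $r>V^{\eta-1}$, and *slow* otherwise. The corresponding inflows $Y^{\rm f}$ and $Y^{\rm s}$ are independent, with means $m^{\rm f}$ and $m^{\rm s}$. By (H), slow pulses have intensity

$$(\kappa+o(1))V^{-\alpha}\,ds\,d\mu_\alpha,\qquad\text{uniformly for }y\le V^\eta. \tag{A.3}$$

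Moreover, $m^{\rm s}=O(V^{1-\alpha+2\eta})$, $\operatorname{Var}Y^{\rm s}=O(m^{\rm s})$, and

$$\sigma_V^2:=\mu(\zeta^2)\int_{\rm fast}r^{-2}p(r)\,dr=O(V^{1-\alpha_*}\log V).$$

Put $I_t=\int_0^t(Y-m)$ and $I_t^{\rm f}=\int_0^t(Y^{\rm f}-m^{\rm f})$. For $k\ge2$, an increment of $I^{\rm f}$ over a time at most $4\tau$ has $k$th cumulant at most

$$4\tau\mu(\zeta^k)\int_{\rm fast}r^{-k}p(r)\,dr=O\bigl(\tau\sigma_V^2V^{(1-\eta)(k-2)}\bigr)=O(V^{(1-\eta)k}).$$

Apply Markov's inequality and a union bound on a unit grid, using the moments of $Y$ between grid points. This gives

$$\mathbb P\bigl(\operatorname{osc}_{[t-4\tau,t]}I^{\rm f}>\varepsilon V\bigr)=O(V^{-\infty}). \tag{A.4}$$

**A martingale for $\alpha=3$.** Let $\mathcal G_t\supset\mathcal F_t$ reveal each pulse in full at its birth. Let $L_t$ be the compensated sum of the volumes $v=\zeta/r$ of fast pulses born in $(0,t]$. It is a $\mathcal G$-martingale and a Lévy process. Its Lévy measure $\Pi_V$ satisfies

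$$\int v^2d\Pi_V=\sigma_V^2\uparrow\sigma^2,\qquad\int v^3d\Pi_V=O(\log V).$$

The outstanding volume $W_t=\sum_{{\rm fast},\,s\le t}\int_t^\infty Y^\omega$ has mean $O(1)$ and variance $O(\log V)$. It satisfies $dW=dL-(Y^{\rm f}-m^{\rm f})dt$.

Suppose that $\tilde R$ is $\mathcal G$-adapted, bounded in $L^1$, and $d\tilde R=dL+a_t\,dt$. If $g'$ is bounded and Lipschitz, Itô's formula gives

$$V^{-1}\langle g'(\tilde R/V)a\rangle+\langle\mathcal Lg(\tilde R/V)\rangle=0, \tag{A.5}$$

where $\mathcal Lg(x)=\int[g(x+v/V)-g(x)-g'(x)v/V]\,\Pi_V(dv)$.

### A.2 Proof of Proposition 1

The *fill-and-spill* policy releases nothing until $X=b$ and then passes the inflow. It has finite cost by (A.2). Monotonicity is immediate, convexity follows by mixing policies, and homogeneity follows from $(y,\theta)\mapsto(y/c,c\theta)$.

Replace the cumulative release by its running maximum. The new release is nonnegative and equals $q$ or $0$. The storage decreases, but stays above $-a$ because the cumulative inflow is nondecreasing. So we may assume $q\ge0$.

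Next, replace $X_\theta$ by $X_\theta-\min_{\theta'\le\theta}X_{\theta'}\in[0,a+b]$. The release changes only at times when $z\le q$, and it then becomes $z$. This proves the first inequality in (5).

Let $B=0$, so that $z_\theta=Z_0e^{-y\theta}$. If $Z_0\le by$, take $q^*=0$. Otherwise define $t>0$ by $by=Z_0(1-(1+t)e^{-t})$, and take $q^*_\theta=Z_0e^{-\max(t,y\theta)}$. Its storage $X^*$ lies in $[0,b]$ and equals $b$ wherever $q^*$ decreases. For any other policy, integration by parts gives

$$\int q^2-\int(q^*)^2\ge2\int q^*(q-q^*)=-2\int\dot q^*(X^*-X)\ge0.$$

The optimal cost of this pulse is $Z_0^2y^{-1}e^{-2t}(t+\tfrac12)$. Changing variables from $y$ to $t$ and integrating by parts gives $F=c_\alpha b^{1-\alpha}$.

For general $B$, average a policy conditionally on $(y,Z_0)$. The result is a feasible policy for the path $Z_0e^{-Dy\theta}$, with no larger cost. The substitution $y'=Dy$ gives the second inequality in (5). □

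### A.3 Proof of Theorem 1: lower bound

It suffices to consider controllers with cost $O(V^{1-\alpha})$. The constraint $Q\ge0$ will not be used. Let $\mathcal B$ be generated by the fast pulses, and put

$$\bar S=\mathbb E[S\mid\mathcal B],\qquad \bar u=\mathbb E[Q\mid\mathcal B]-m.$$

By independence, these processes are adapted, and $\dot{\bar S}=Y^{\rm f}-m^{\rm f}-\bar u$.

For a slow pulse $\omega$, define

$$q_t^\omega=\mathbb E[Q_t(N+\omega)-Q_t(N)\mid\mathcal B],\qquad X_t^\omega=\mathbb E[S_t(N+\omega)-S_t(N)\mid\mathcal B].$$

Applying (A.1) with the fast pulses held fixed gives

$$\mathbb E(Q_t-m)^2\ge\mathbb E\bar u_t^2+\mathbb E\int_{\rm slow}(q_t^\omega)^2\lambda(d\omega). \tag{A.6}$$

By Mecke's formula, (3) holds for $N+\omega$ almost surely, for $\lambda$-almost every $\omega$. For $s>0$, causality shows that $X_s^\omega=0$ and that $q_t^\omega$ depends on $\omega$ only through its past. Consequently,

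$$X_t^\omega=\int_s^t(Y^\omega-q^\omega)\in[-\bar S_t,\ V-\bar S_t].$$

Fix $\delta>0$ and $n\ge1$. Let $\mathcal O_s$ be the event that $\bar S$ oscillates by at most $\delta V$ on $[s,s+nV]$. By (A.4) and $\langle|\bar u|\rangle\to0$, the time average of $\mathbb P(\mathcal O_s^c)$ tends to zero as $V\to\infty$.

Fix $s$ and a realization of the fast pulses in $\mathcal O_s$, and put $x=\bar S_s/V$. After rescaling, $q^\omega$ is a policy for $(x+\delta,1-x+\delta)$ on the range $y\le n$, $\theta\le n$. Extend it by passing the inflow for $\theta>n$, and by fill-and-spill at level $\delta$ for $y>n$. By (A.2), the added cost is at most a constant $\epsilon_n$, with $\epsilon_n\to0$. Its cost on the original range is therefore at least $U_\delta(x)-\epsilon_n$, where

$$U_\delta(x)=F(x+\delta,1-x+\delta).$$

This function is bounded on $[0,1]$.

Integrate (A.6) over $[0,T]$, retain the births in $[0,T-nV]$, and use (A.3). Letting $V\to\infty$ and then $n\to\infty$, we obtain

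$$\langle(Q-m)^2\rangle\ge\langle\bar u^2\rangle+\kappa V^{1-\alpha}\langle U_\delta(\bar S/V)\rangle-o(V^{1-\alpha}). \tag{A.7}$$

If $\alpha<3$, then (5) gives $U_\delta\ge(1+2\delta)^{1-\alpha}F(0,1)$. Letting $\delta\downarrow0$ proves the bound.

Let $\alpha=3$. Let $\psi$ be the positive Dirichlet ground state of $-\sigma^4\partial_x^2+\kappa U_\delta$ on $[-\delta/2,1+\delta/2]$, where the potential is continuous. By homogeneity, its eigenvalue satisfies $\Lambda_\delta\ge(1+2\delta)^{-2}\Lambda$. Choose $g\in C_c^2(\mathbb R)$ equal to $-\sigma^2\log\psi$ on $[0,1]$. On that interval,

$$\sigma^2g''-(g')^2+\kappa U_\delta=\Lambda_\delta. \tag{A.8}$$

The process $\tilde R=\bar S+W$ satisfies $d\tilde R=dL-\bar u\,dt$. By dominated convergence, $V^2\mathcal Lg\to\sigma^2g''/2$ uniformly. Thus (A.5) and the inequality $V^2\bar u^2\ge2V\bar ug'-(g')^2$ give

$$V^2\langle\bar u^2\rangle\ge\bigl\langle(\sigma^2g''-(g')^2)(\tilde R/V)\bigr\rangle-o(1).$$

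Since $W/V\to0$ in $L^1$, we may replace $\tilde R$ by $\bar S$. Combining this with (A.7) and (A.8) gives $\liminf V^2J(V)\ge\Lambda_\delta$. Let $\delta\downarrow0$. □

### A.4 Proof of Theorem 1: upper bound

Fix $\delta\in(0,1/24)$, and put $K=Vd$ and $U^\delta(x)=F(x-6\delta,1-x-6\delta)$.

**Step 1: the rule curve.** If $\alpha<3$, let $E=\{6\delta\}$. Let $f$ rise linearly from $-K$ to $K$ on $[6\delta-\delta/2,6\delta+\delta/2]$ and be constant on either side.

If $\alpha=3$, choose a compact interval $E\subset(6\delta,1-6\delta)$ on which the lowest Dirichlet eigenvalue of $-\sigma^4\partial_x^2+\kappa U^\delta$ satisfies

$$\Lambda'\le(1-12\delta)^{-2}\Lambda+\delta.$$

This is possible by (6) and homogeneity. With $\psi$ the ground state, let $f$ be $-\sigma^2\psi'/\psi$ truncated at $\pm K$. Extend it by $-K$ to the left of $E$ and by $K$ to the right.

In both cases, write $[x]$ for the point of $E$ nearest to $x$. For $\alpha=3$ and large $V$, the eigenvalue equation gives

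$$\sigma^2f'\le\chi:=f^2+\Lambda'-\kappa U^\delta([\,\cdot\,])\quad\text{a.e.} \tag{A.9}$$

The Lipschitz constants of $f$ and $\chi$ are $O(K^2)$ and $O(K^3)$. Here we use that the convex function $U^\delta$ is Lipschitz on $E$.

**Step 2: the flood term.** Choose finitely many $x_j\in E$ and a Lipschitz partition of unity $\varphi_j$ on $E$, with $\varphi_j(x)=0$ for $|x-x_j|>\delta$. Let $q_j\ge0$ be a policy for $(x_j-5\delta,1-x_j-5\delta)$ with cost within $\delta$ of the infimum. For $x\in E$, the mixture $\sum_j\varphi_j(x)q_j$ is a policy for $(x-4\delta,1-x-4\delta)$. Its cost is at most $U^\delta(x)+\delta$.

Using (A.2), fix $n\ge2$ with

$$\iint_{\theta>n-1}z_\theta^2\,d\theta\,d\mu_\alpha\le\delta. \tag{A.10}$$

The volume record of a single pulse at age $\theta$ is

$$w^\theta(v)=\int_{(\theta-v)^+}^\theta z_{\theta'}\,d\theta',\qquad0\le v\le n.$$

If $\theta<n$, this function increases strictly on $[0,\theta]$ and is constant afterwards. It therefore determines $\theta$ and the past of $z$. It also determines $y$, because the continuous part of the finite-variation path $z$ is $z_0-y\int z$. If $\theta\ge n$, the record increases strictly on all of $[0,n]$. Hence $q_j1_{\{\theta<n\}}$ is a measurable function of $w^\theta$.

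Let $\varpi$ be the image of $d\theta\,d\mu_\alpha$ under $w^\theta$, on $C[0,n]$ with the supremum norm. We have $\|w^\theta\|\le\zeta/y$ and $\int\|w^\theta\|d\theta=n\zeta/y$. For every $c>0$, it follows that

$$\varpi(\|w\|>c)\le\frac nc\int\frac\zeta y1_{\{\zeta>cy\}}\,d\mu_\alpha<\infty. \tag{A.11}$$

Also $\varpi(\{0\})=0$. Bounded Lipschitz functions vanishing near $0$ are thus dense in $L^2(\varpi)$.

Approximate each $q_j1_{\{\theta<n\}}$ by such a function $G_j\ge0$, and set $G(x,w)=\sum_j\varphi_j(x)G_j(w)$. Let $\mathcal D$ be the set of $(y,Z)$ for which

$$\max_j\ \sup_{\theta\le n}\left|\int_0^\theta\bigl(G_j(w^{\theta'})-q_{j,\theta'}\bigr)d\theta'\right|>\delta.$$

By the Cauchy–Schwarz and Chebyshev inequalities, $\mu_\alpha(\mathcal D)$ tends to zero with the approximation errors. Using (A.2), we can therefore arrange that, for all $x\in E$,

$$\iint_{\theta<n}G(x,w^\theta)^2\le U^\delta(x)+2\delta,\qquad\iint_{\theta\ge n}\max_jG_j(w^\theta)^2\le\delta, \tag{A.12}$$

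$$\iint1_{\mathcal D\cap\{\zeta>\delta y\}}\,z_\theta^2\le\delta. \tag{A.13}$$

All these integrals are with respect to $d\theta\,d\mu_\alpha$. Fix $c_0>0$ such that $G(x,w)=0$ for $\|w\|\le c_0$. Nothing in this step depends on $V$.

**Step 3: the controller.** Replace the readings by their running maximum, starting from $0$. The errors remain at most $\sqrt V$. Subtract $mkh$ to obtain $\hat I_k$, with $\hat I_0=0$. Set $\bar I_t=0$ for $t\le h$, and

$$\dot{\bar I}_t=(\hat I_k-\hat I_{k-1})/h\ge-m\qquad\text{for }kh\le t<(k+1)h,\quad k\ge1.$$

Then $|\bar I_t-I_t|\le\int_{t-2h}^t|Y-m|+\sqrt V$ for $t\ge0$.

Start a virtual level $R$ at a point of $VE$, and keep it constant at negative times. Let it solve

$$\dot R=\dot{\bar I}-u+\ell,\qquad u=u^{\rm r}+u^{\rm fl},$$

$$u^{\rm r}_t=V^{-1}f(R_t/V),\qquad u_t^{\rm fl}=G([R_{t-nV}/V],w_t),$$

where $w_t(v)=(\bar I_t-\bar I_{t-vV})/V$. The term $\ell$ is the rate of Skorokhod reflection on $[\delta V,(1-\delta)V]$. This delay equation has Lipschitz coefficients and a unique absolutely continuous solution.

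Set $S_0=R_0$ and $P=m+u-\ell$. In the interior, $P=m+u$. Almost everywhere on the boundary, $P=m+\dot{\bar I}$. Hence $P\ge0$ for large $V$, and $P$ uses only past readings.

The balance is $S^0=R+I-\bar I$. The override therefore requires $|I-\bar I|>\delta V$, which has probability $O(V^{-\infty})$. Its cost is also $O(V^{-\infty})$. It remains to estimate $\langle(P-m)^2\rangle$.

**Step 4: quiet periods.** Let $t\ge4\tau$. Let $\mathcal A_t$ be the event that, on $[t-4\tau,t]$, both $\sup|\bar I-I|$ and $\operatorname{osc}I^{\rm f}$ are at most $\varepsilon V$. By (A.4) and the moments of $Y$, we have $\mathbb P(\mathcal A_t^c)=O(V^{-\infty})$. All quantities below have polynomially bounded moments, so we may work on $\mathcal A_t$.

Call a collection of slow pulses *quiet* if its total volume in $[t-4\tau,t]$ is at most $\varepsilon V$. By Markov's inequality, the collection of all slow pulses fails to be quiet with probability at most

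$$\rho=\frac{8m^{\rm s}}{d\varepsilon}=O(V^{\beta+1-\alpha+3\eta})=o(1).$$

By Mecke's formula, the same bound applies to the slow pulses other than a distinguished one.

Suppose that all slow pulses together are quiet. Then $\bar I$ oscillates by $O(\varepsilon V)$ on $[t-4\tau,t]$, so $u^{\rm fl}=0$ on $[t-3\tau,t]$. We claim that

$$\operatorname{dist}(R/V,E)\le\delta\quad\text{on }[t-2\tau,t]. \tag{A.14}$$

Indeed, at distance greater than $\delta/2$ from $E$, the drift has size $d$ and points toward $E$, as does any reflection. Such an excursion cannot last for a time $\tau$, since $d\tau=2V$. During it, $R/V$ can move away from $E$ by only $O(\varepsilon)$. This proves (A.14).

Suppose instead that the slow pulses other than $\omega$ are quiet. Then

$$w_{t'}=w^{(t'-s)/V}+O(\varepsilon)\qquad\text{for }t'\in[t-3\tau,t], \tag{A.15}$$

where the record of $\omega$ is zero before its birth. If its age $\theta=(t-s)/V$ is less than $n$, the preceding argument applies up to time $s$. In particular, $R/V$ changes by $O(\varepsilon+d)$ on $[s-nV,s]$. Writing $x(s)=[R_s/V]$, we obtain

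$$|R_s/V-x(s)|\le\delta,\qquad[R_{t'-nV}/V]=x(s)+o(1)\quad(s\le t'\le t). \tag{A.16}$$

**Step 5: cost of the flood term.** Let $v_\omega$ be the volume of a slow pulse in $[t-nV,t]$, divided by $V$. If $u_t^{\rm fl}\ne0$, then $\sum v_\omega\ge c_0/2$. If in addition every $v_\omega\le c_0/4$, then

$$\sum_{\omega\ne\omega'}v_\omega v_{\omega'}\ge c_0^2/8.$$

The sum on the left has expectation $(nm^{\rm s})^2=o(V^{1-\alpha})$, so this case is negligible.

By (A.3) and (A.11), the expected number of pulses with $v_\omega>c_0/4$ is $O(V^{1-\alpha})$. In particular, $\langle u^{\rm fl}\rangle=O(V^{1-\alpha})$. Those for which the other slow pulses are not quiet contribute $O(\rho V^{1-\alpha})$ to the cost.

For the remaining pulses, (A.15), (A.16) and the Lipschitz property bound $(u^{\rm fl}_t)^2$ by

$$G(x(s),w^\theta)^21_{\{\theta<n\}}+\max_jG_j(w^\theta)^21_{\{\theta\ge n\}}+o(1).$$

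Sum this bound over all slow pulses with $v_\omega>c_0/4$, and integrate in time. The process $x(s)$ is $\mathcal G$-predictable, so the compensation formula applies. With (A.3) and (A.12), it gives

$$\langle(u^{\rm fl})^2\rangle\le\kappa V^{1-\alpha}\bigl(\langle U^\delta([R/V])\rangle+3\delta\bigr)+o(V^{1-\alpha}). \tag{A.17}$$

**Step 6: cost of reflection.** For $kh\le t<(k+1)h$, let $\bar Y^{\rm s}_t$, $\bar Y^{\rm f}_t$ and $\bar Y^\omega_t$ denote averages over $[(k-1)h,kh]$. Then

$$|\dot{\bar I}_t-\bar Y_t^{\rm s}|\le\xi_t:=|\bar Y_t^{\rm f}-m^{\rm f}|+2\sqrt V/h+m^{\rm s}.$$

Since $\operatorname{Var}\bar Y^{\rm f}_t\le\sigma_V^2/h$, we have $\mathbb E\xi_t^2=O(V^{-\alpha_*+3\eta})$. Our choice of $\eta$ makes both $\rho\,\mathbb E\xi_t^2$ and $\rho m^{\rm s}$ of order $o(V^{1-\alpha})$.

At the lower boundary, $-\xi\le\dot{\bar I}\le u$ almost everywhere. Therefore

$$(P-m)^2\le u^2+2\xi^21_{\{\text{either boundary}\}}+2(\bar Y^{\rm s})^21_{\{\text{upper boundary}\}}. \tag{A.18}$$

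By (A.14), being at a boundary requires that the slow pulses are not quiet. This event is independent of $\xi_t$, so the middle term is negligible.

Expand $(\bar Y^{\rm s})^2$ as a double sum. Its off-diagonal part has expectation $(m^{\rm s})^2$. Diagonal terms for which the other pulses are not quiet contribute $O(\rho m^{\rm s})$. Both are negligible.

Consider a remaining diagonal term $\omega$ of age $\theta<n$, and put $x=x(s)$. Until the first boundary visit after $s$, (A.15) and (A.16) give

$$\frac{R_{t'}-R_s}V=\int_0^{(t'-s)/V}\bigl(z_{\theta'}-G(x,w^{\theta'})\bigr)d\theta'+o(1).$$

If $(y,Z)\notin\mathcal D$, the integral lies within $\delta$ of $[-(x-4\delta),1-x-4\delta]$. Hence $R/V\in[2\delta-o(1),1-2\delta+o(1)]$ up to time $t$, and no boundary is reached.

If $\zeta\le\delta y$, we use $u\ge-d$. On any subinterval of $[s,t]$ avoiding the lower boundary, $R/V$ rises by at most $\delta+o(1)$. So the upper boundary is not reached in this case either.

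Only pulses with $\theta\ge n$ or $(y,Z)\in\mathcal D\cap\{\zeta>\delta y\}$ remain. Bound $(\bar Y^\omega)^2$ by the block average of $(Y^\omega)^2$. By (A.3), (A.10) and (A.13), the last term of (A.18) has average at most $(4\delta\kappa+o(1))V^{1-\alpha}$.

Finally, $\langle|u^{\rm r}|u^{\rm fl}\rangle\le d\langle u^{\rm fl}\rangle=o(V^{1-\alpha})$. Together with (A.17), this proves

$$\langle(P-m)^2\rangle\le\langle(u^{\rm r})^2\rangle+\kappa V^{1-\alpha}\bigl(\langle U^\delta([R/V])\rangle+7\delta\bigr)+o(V^{1-\alpha}). \tag{A.19}$$

**Step 7: cost of the rule curve.** If $\alpha<3$, then $(u^{\rm r})^2\le d^2=o(V^{1-\alpha})$ and $U^\delta([R/V])=F(0,1-12\delta)$. Letting $\delta\downarrow0$ finishes this case.

Let $\alpha=3$, so that $K=V^{1/8}$ and $d=V^{-7/8}$. Put $\tilde R=R+I-\bar I+W$. Then

$$d\tilde R=dL+(Y^{\rm s}-m^{\rm s}-u^{\rm fl}-u^{\rm r}+\ell)\,dt.$$

An increment of $I$ over a time at most $2h$ has variance $O(h)$, so $\|\tilde R_t-R_t\|_2=O(\sqrt V)$. Also, (A.17) and (A.19) give $\langle\ell^2\rangle=O(d^2)$.

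Apply (A.5) with $g'=f$. There are three groups of terms.

- The drift $Y^{\rm s}-m^{\rm s}-u^{\rm fl}$ contributes $O(dV^{-2+2\eta})=o(V^{-2})$.
- In the drift $-u^{\rm r}+\ell$, replacing $f(\tilde R/V)$ by $f(R/V)$ produces an error $O(K^2V^{-3/2}d)=O(V^{-17/8})$. Since $f(R/V)\ell\le0$, this drift contributes at most $-V^{-2}\langle f(R/V)^2\rangle+o(V^{-2})$.
- By (A.9) and Taylor's formula,
$$V^2\mathcal Lg(x)\le\frac{\sigma_V^2}{2\sigma^2}\chi(x)+O(K^3V^{-1}\log V).$$
Replacing $\chi(\tilde R/V)$ by $\chi(R/V)$ produces an error $O(K^3V^{-1/2})=o(1)$.

Since $\sigma_V^2\le\sigma^2$ and $\sigma_V^2\to\sigma^2$, we conclude that

$$\bigl\langle f(R/V)^2+\kappa U^\delta([R/V])\bigr\rangle\le\Lambda'+o(1).$$

By (A.19), the cost is at most $(\Lambda'+7\kappa\delta+o(1))V^{-2}$. Letting $\delta\downarrow0$ completes the proof. □

### A.5 Proofs of Propositions 2 and 3

For Proposition 2, repeat Section A.3 with trivial $\mathcal B$. Then $\bar S=\mathbb ES$ and $\dot{\bar S}=-\bar u$. Now $X_s^\omega$ need not vanish, but still $X_t^\omega+\bar S_t\in[0,V]$. On $\mathcal O_s$, therefore,

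$$\left|\int_s^t(Y^\omega-q^\omega)\right|\le(1+\delta)V,\qquad s\le t\le s+nV.$$

When $B=0$, the pulse is determined by $(y,Z_0)$, so the rescaled $q^\omega$ is automatically causal. It is a truncated policy for $(1+\delta,1+\delta)$. The same argument gives the lower constant $\kappa c_\alpha(1+\delta)^{1-\alpha}$. Let $\delta\downarrow0$. The upper bound follows from Theorem 1. □

For Proposition 3, let $X$ be the stationary solution of $\dot X=Y-m-X/H$, where $H$ is a large constant. By (2) and (H),

$$\operatorname{Var}X=H\int_0^\infty e^{-t/H}\operatorname{Cov}(Y_0,Y_t)\,dt=O(H^{2-\alpha_*}\log H).$$

Take $H=V^{2/(2-\alpha_*)-c}$ with small $c>0$, and project $V/2+X$ onto $[0,V]$. By the Gaussian tail bound, the projection is active with probability $O(V^{-\infty})$. The cost is thus $O(H^{-\alpha_*}\log H)$. Let $c\downarrow0$. □

### A.6 Proof of Proposition 4

**Completing the square.** Let $\tilde Y=\sum_\omega k(r)Y^\omega$, with mean $\tilde m$. Let $C^*$ be the stationary solution of

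$$\gamma\dot C^*=-C^*-(\tilde Y-\tilde m).$$

Both $C^*$ and $\dot C^*$ have all moments. Since $\gamma Drk(r)=1-k(r)$, the process $\Theta=\gamma(C^*+\tilde Y-\tilde m)=-\gamma^2\dot C^*$ satisfies

$$d\Theta=-(Y-m+C^*)\,dt+d(\text{martingale}).$$

For a finite-cost controller, put $u=C-C^*$. Then $\mathbb Eu_T^2=O(T)$, and the product rule for $\Theta u$ gives

$$\langle(Y-m+C^*)u+\gamma^2\dot C^*\dot u\rangle=0.$$

The same identity holds with $C^*$ in place of $u$. It shows that the cost of $C^*$ is $\operatorname{Var}Y+\mathbb E[C^*(Y-m)]$. The covariance formula (2), applied rate by rate, identifies this as $J_\gamma^\infty$. Hence

$$\langle(Q-m)^2+\gamma^2\dot C^2\rangle=J_\gamma^\infty+\langle u^2+\gamma^2\dot u^2\rangle.$$

Moreover, $\tilde S=S-\gamma C^*$ satisfies $\dot{\tilde S}=\tilde Y-\tilde m-u$.

**The auxiliary dam.** Let $\tilde J(V)$ be the value of (4) for the inflow $\tilde Y$, without a sign constraint. We claim that it satisfies (7) with $\sigma_\gamma$ in place of $\sigma$.

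First multiply only the fast pulses by $k(r)$. In Sections A.1, A.3 and A.4, fast pulses enter only through independence, nonnegativity, upper moment bounds and the limit of $\sigma_V^2$. Those proofs therefore apply, with $\sigma_V^2\uparrow\sigma_\gamma^2$ when $\alpha=3$.

This modified inflow differs from $\tilde Y$ by a process of variance $O(V^{2\eta-2}m^{\rm s})=o(V^{1-\alpha})$. Passing the centered difference directly through the dam converts controllers in either direction. This changes the root mean square cost by $o(V^{(1-\alpha)/2})$, which proves the claim.

**Lower bound.** The process $\tilde S+\delta V$ lies in $[0,(1+2\delta)V]$ unless $\gamma|C^*|>\delta V$. Projecting it onto that interval gives

$$J_\gamma(V)-J_\gamma^\infty\ge\tilde J((1+2\delta)V)-O(V^{-\infty}).$$

**Upper bound.** Take a nearly optimal controller for $\tilde Y$, with centered release $u^0$ and storage $\tilde S^0\in[3\delta V,(1-3\delta)V]$. Keep its storage constant at negative times. With $H=\sqrt V$, define

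$$u^1_t=\frac1H\int_{t-H}^tu^0_{t'}\,dt',\qquad S^1_t=\gamma C^*_t+\frac1H\int_{t-H}^t\left[\tilde S^0_{t'}+\int_{t'}^t(\tilde Y-\tilde m)\right]dt'.$$

Then

$$\dot S^1=-C^*-u^1,\qquad\langle(u^1)^2\rangle\le\langle(u^0)^2\rangle,\qquad\langle(\dot u^1)^2\rangle\le4\langle(u^0)^2\rangle/V.$$

The storage equation gives $\|u_t^1\|_k=O(\sqrt V)$ for every $k$. Also, $S^1_t\in[2\delta V,(1-2\delta)V]$ with probability $1-O(V^{-\infty})$.

Choose a smooth $\phi:\mathbb R\to[0,1]$ with bounded derivatives that equals the identity on $[2\delta,1-2\delta]$. Set $S=V\phi(S^1/V)$ and $C=-\dot S$. This controller is admissible. On the event just described, $(u,\dot u)=(u^1,\dot u^1)$ almost everywhere. Otherwise, $|u|+|\dot u|$ is bounded by a constant times

$$|C^*|+|\dot C^*|+|u^1|+|\dot u^1|+(C^*+u^1)^2.$$

The term $\dot u^1$ is controlled by its mean square bound, and the other terms by Hölder's inequality. Therefore

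$$J_\gamma(V)-J_\gamma^\infty\le(1+o(1))\,\tilde J((1-6\delta)V)+o(V^{1-\alpha}).$$

Let $V\to\infty$ and then $\delta\downarrow0$ in the two bounds. □
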